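\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Optimal mixed population in the Minority Game with generalized strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, for every ratio $\alpha$ of histories to agents, the lowest volatility that a large mixed population of slow learners can achieve in the two-strategy Minority Game with random histories and linear payoffs. Scores start equal, and each group may follow any symmetric Lipschitz rule under which the chance of playing the worse strategy does not grow with the score gap. The minimum is explicit. It is attained exactly when a critical concentration of agents choose strategies by coin-toss and the rest stop making errors at large gaps. Boltzmann agents with widely spread temperatures approach it for all $\alpha$, without tuning. The same sharp bound holds with real histories and virtual points for slow learners in the efficient phase, provided one group stays noisy. It also holds at every learning rate in the stationary continuous-time game with discounted scores.
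\end{abstract}

\maketitle

The Minority Game (MG) of Challet and Zhang \cite{cz} asks how well a population can share a scarce resource when its members learn only from past outcomes. Performance is measured by the volatility $\sigma$, and the main control parameter for $N$ agents with memory $m$ is $\alpha=2^m/N$ \cite{savit}. At small $\alpha$ the agents form crowds and do worse than if they tossed coins. Cavagna {\em et al} \cite{tmg} found that a `temperature' in the choice of strategy can remove this excess. Jefferies {\em et al} \cite{source} gave a concentration $q$ of agents a probability $\theta$ of playing their worse strategy, and argued that $\sigma$ is then multiplied by $1-2q\theta$. This locates the crossing of the coin-toss value but, as they point out, fails when the factor approaches zero. It leaves open how far probabilistic play can lower the volatility, and how the noise should be shared among the agents. Later work treated particular populations by the methods of statistical physics. Following the replica solution of the basic MG \cite{cmz}, Marsili and Challet \cite{mc} analyzed a common Boltzmann rule. Coolen {\em et al} \cite{chs} found the phase boundary and ergodic state of the batch game with inhomogeneous noise, and Mosetti {\em et al} \cite{mosetti} compared groups with different learning rates.

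In this paper we minimize the volatility over all monotone rules and all finite mixtures of them, at every $\alpha$, in the three settings specified in the theorem below. For $\alpha<\alpha_c\approx0.3374$ the best population is necessarily mixed, and lies on the boundary of the efficient phase. A broad distribution of temperatures finds this point by itself. Optimizing over an agent's effective response is an idea taken from high-dimensional regression \cite{bean}. Here the resulting variational problem is not convex, and we solve it with a correlation inequality.

The game has an odd number $N$ of agents who choose between actions $\pm1$, with sum $A$. They see a common history $\mu$ taking $P=2^m$ values. A {\em real} history lists the last $m$ minority actions, while a {\em random} history is drawn uniformly at each turn. Agent $i$ holds two strategies $\omega_i\pm\xi_i\in\{-1,1\}^P$, drawn independently and uniformly. A strategy $a$ has score $a\cdot u$, where $u\in\mathbb R^P$ starts at zero. After a turn with history $\mu$, the component $u_\mu$ decreases by $\epsilon A$ ({\em linear payoff}) or by $\epsilon\sgn A$ ({\em virtual points}). Half the score gap of agent $i$ is $y_i=\xi_i\cdot u$. He plays $\omega_i\pm\xi_i$ with probability $(1\pm b_i)/2$, independently of the others, where $b_i=\phi_i(y_i)$.

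A {\em rule} $\phi$ is any odd non-decreasing function with values in $[-1,1]$. Thus the probability $\theta=(1-\phi(|y|))/2$ of playing the worse strategy is at most $1/2$ and does not grow with the gap. Examples are the Boltzmann rule $\tanh(y/T)$, the rule $(1-2\theta)\sgn y$ of Ref.~\cite{source}, and the `coin-tosser' $\phi=0$. A {\em population} consists of finitely many groups $k$, with rules $\phi_k$ and limiting concentrations $q_k>0$ that depend neither on $N$ nor on the strategies. We write $\rho_k=\phi_k(\infty)$. Slow learning means small $\epsilon$, which for Boltzmann agents amounts to raising all temperatures by a common factor.

Let $\Omega=\sum_i\omega_i$, let $\Xi$ be the matrix with columns $\xi_i$, and let $f_i(y)=\int_0^y\phi_i$. Define
\begin{equation}
M(b)=\Omega+\Xi b,\qquad F(u)=\Omega\cdot u+\sum_i f_i(\xi_i\cdot u).
\end{equation}
Then $M_\mu$ is the mean of $A$ given $u$ and $\mu$, and $F$ is convex with gradient $M$. We measure $\sigma$ as the root-mean-square deviation of the attendance from $N/2$. Hence $v=4\sigma^2/N=\overline{A^2}/N$, and the random coin-toss value is $v=1$. The bar is the long-time average of the expectation at fixed strategies; our statements hold for all its subsequential limits. For a random history the mean of $A^2/N$ given $u$ is
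\begin{equation}
V(b)=\frac{|M(b)|^2}{NP}+\frac1{NP}\sum_i|\xi_i|^2(1-b_i^2). \label{V}
\end{equation}
We also consider the continuous-time description of Ref.~\cite{mc}, to which we add a discount $\lambda>0$ on the scores. This is the diffusion $du=-(M+\lambda Nu)\,dt+\sqrt{2/\beta}\,dW$, in which the noise strength $1/\beta$ represents the learning rate. Its volatility is $\langle V\rangle$, where brackets refer to the stationary density
\begin{equation}
\text{const}\times\exp\{-\beta[F(u)+\lambda N|u|^2/2]\}. \label{gibbs}
\end{equation}
Throughout, $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$. Estimates involving the strategies hold with probability tending to one, $o(1)$ tends to zero in probability, and $c,C$ are positive constants independent of $N$.

We now describe the optimum. For a standard normal variable $z$ put
\[
p(\zeta)=\Pr(|z|<\zeta),\qquad e(\zeta)=\E\min(z^2,\zeta^2),\qquad G(\zeta)=\E(|z|-\zeta)_+ .
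\]
Gaussian integration by parts gives $p-e=\zeta G$. Let $\zeta_c$ solve $G(\zeta)=\zeta$ and let $\alpha_c=p(\zeta_c)\approx0.3374$, the critical point of Ref.~\cite{cmz}. For $\alpha\le\alpha_c$ define $\zeta_*$, $q_*$ and $v_*$ by
\begin{equation}
\alpha=\frac{\zeta_*\,p(\zeta_*)}{G(\zeta_*)},\qquad
q_*=1-\frac{\zeta_*}{G(\zeta_*)},\qquad
v_*=1-\frac{\alpha}{2\zeta_*^2}. \label{low}
\end{equation}
For $\alpha\ge\alpha_c$ define them by
\begin{equation}
\alpha=\zeta_*^2+e(\zeta_*),\qquad q_*=0,\qquad
v_*=1-\frac{\alpha}{2\zeta_*^2}+\frac{(\alpha-p(\zeta_*))^2}{2\alpha\zeta_*^2}. \label{high}
\end{equation}
In each case $\alpha$ is strictly increasing in $\zeta_*$, and the definitions agree at $\alpha_c$. Equation (\ref{high}) is the replica prediction for the basic MG \cite{cmz}. We call a population {\em efficient} if
\begin{equation}
\sum_kq_k\,p(\rho_k\zeta)>\alpha,\qquad\text{where}\quad \zeta^2+\sum_kq_k\,e(\rho_k\zeta)=\alpha . \label{eff}
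\end{equation}
As shown below, such a population can make every $M_\mu$ vanish. For $\alpha<\alpha_c$, a concentration $q_*$ of coin-tossers among agents with $\rho_k=1$ gives equality in Eq.~(\ref{eff}). This is a phase boundary of the kind calculated in Ref.~\cite{chs}.

\medskip\noindent{\bf Theorem.} {\em For each $\alpha>0$ and each population of Lipschitz rules there is a number $v_0$, given by Eqs.~(\ref{profile}) and (\ref{response}), with the following properties.

(a) We have $v_0\ge v_*$. Equality holds if and only if coin-tossers have concentration $q_*$ and all other groups have $\rho_k=1$. For $\alpha<\alpha_c$, the infimum of $v_0$ over populations with a single rule is strictly larger than $v_*$.

(b) Take $\ell$ equal groups of Boltzmann agents with temperatures $\ell,\ell^2,\dots,\ell^{\ell-1},\infty$. Then $v_0\to v_*$ as $\ell\to\infty$, locally uniformly in $\alpha$. For each $\alpha<\alpha_c$ this population is efficient when $\ell$ is large.

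(c) With random histories and linear payoff, let $K$ be a Lipschitz constant for the rules and suppose $\gamma=KN\epsilon\le1/2$. Then $|v-v_0|\le C\gamma^{1/4}+o(1)$, with an absolute constant $C$.

(d) With real histories and virtual points, suppose the population is efficient and some group has $\rho_k<1$. Then every limit point of $v$ as $\epsilon\to0$ is $v_0+o(1)$.

(e) In the state (\ref{gibbs}), $\langle V\rangle\ge v_*-o(1)$ for all fixed $\beta,\lambda>0$, even if the rules are discontinuous. For Lipschitz rules $\langle V\rangle\to v_0$ when $N\to\infty$ and then $\beta\to\infty$, $\lambda\to0$.}
\medskip

We begin with the variational problem behind the theorem. A {\em profile} consists of a number $\zeta>0$ and, for each group, an odd non-decreasing function $g_k$ with $|g_k|\le1$ and Lipschitz constant at most $1/\zeta$. Writing $Q=\sum_kq_k\E g_k(z)^2$ and $L=\sum_kq_k\E zg_k(z)$, we require the first two relations below and define the value of the profile by the third:
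\begin{equation}
\zeta^2(1+Q)=\alpha,\qquad h\equiv\sqrt{1+Q}-\frac{L}{\sqrt\alpha}\ge0,\qquad
v[g]=\frac{h^2+1-Q}{2}. \label{profile}
\end{equation}
Note that $\alpha/2\le\zeta^2\le\alpha$ and $|g_k|\le|\chi_\zeta|$, where $\chi_\zeta(z)=\max(-1,\min(z/\zeta,1))$. This function has $\E\chi_\zeta^2=e/\zeta^2$ and $\E z\chi_\zeta=p/\zeta$. If a concentration $q$ has $g_k=0$ and the rest have $g_k=\chi_\zeta$, the requirements become
\begin{equation}
\zeta^2+(1-q)e(\zeta)=\alpha,\qquad h=\frac{\alpha-(1-q)p(\zeta)}{\zeta\sqrt\alpha}\ge0 . \label{two}
\end{equation}
If $h=0$, the identity $p-e=\zeta G$ gives $1-q=\zeta/G$, so $\zeta\le\zeta_c$ and Eq.~(\ref{low}) holds. If $q=0$, then $\alpha-p=\zeta(\zeta-G)$, so $\zeta\ge\zeta_c$ and Eq.~(\ref{high}) holds. Hence $(\zeta_*,q_*)$ is the unique solution of Eq.~(\ref{two}) with $qh=0$, and its value is $v_*$.

The central step is that every function $g=g_k$ in a profile satisfies
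\begin{equation}
\E g^2\le\kappa\,\E zg,\qquad \kappa=\frac{e(\zeta)}{\zeta p(\zeta)}, \label{key}
\end{equation}
with equality only for $g=0$ and $g=\chi_\zeta$. To prove this, give the strip $x>0$, $0<w<1$ a probability density proportional to $\exp(-z^2/2)$, where $z=x+\zeta w$. Set
\[
U=\{w<g(x+\zeta w)\},\qquad Y=2w-\kappa z=(2-\kappa\zeta)w-\kappa x .
\]
In the coordinates $(z,w)$, the set $U$ is the whole region $z>0$, $0<w<g(z)$, because $g\le\chi_\zeta$ there. Integrating over $w$ shows that the mean of $Y1_U$ is a positive multiple of $\E(g^2-\kappa zg)$. For $g=\chi_\zeta$ the set $U$ is the entire strip, so $Y$ has mean zero. It remains to show that $\Cov(Y,1_U)\le0$.

This is an instance of the FKG inequality \cite{fkg}, which we check directly to obtain the cases of equality. Since $\kappa\zeta\le1$, the function $Y$ strictly increases in $w$ and strictly decreases in $x$. The indicator $1_U$ is non-decreasing in $x$, and it is non-increasing in $w$ by the Lipschitz bound. The density couples $x$ and $w$ only through $\exp(-\zeta xw)$, so $w$ given $x$ is stochastically decreasing in $x$. Hence $\E(Y|x)$ strictly decreases and $\E(1_U|x)$ is non-decreasing. Oppositely monotone functions of one variable have non-positive covariance, so both terms in
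\[
\Cov(Y,1_U)=\E\Cov(Y,1_U\,|\,x)+\Cov\big(\E(Y|x),\E(1_U|x)\big)
\]
are non-positive. By strict monotonicity, the first vanishes only if $1_U$ is almost surely a function of $x$, and the second only if that function is constant. Then $U$ has probability zero or one, which proves Eq.~(\ref{key}) with its cases of equality.

It follows that every profile obeys
\begin{equation}
v[g]\ge v_*, \label{bound}
\end{equation}
with equality only for the profile (\ref{two}) at $(\zeta_*,q_*)$. Suppose first that $\alpha\le\alpha_c$. The condition $h\ge0$ reads $L\le\alpha/\zeta$, so Eq.~(\ref{key}) gives $\alpha-\zeta^2=\zeta^2Q\le\alpha e/p$. This rearranges to $\alpha\le\zeta p/G$, that is $\zeta\ge\zeta_*$. Therefore
\[
v[g]\ge\frac{1-Q}2=1-\frac{\alpha}{2\zeta^2}\ge v_* .
\]
Equality forces $h=0$ and equality in Eq.~(\ref{key}) for every group.

Suppose next that $\alpha\ge\alpha_c$. The bound $|g_k|\le|\chi_\zeta|$ gives $\alpha\le\zeta^2+e(\zeta)$. Again $\zeta\ge\zeta_*$, now with equality only if all $g_k=\chi_\zeta$. Moreover $h$ is a convex functional of $g$, with gradient $(\zeta_*\chi_{\zeta_*}-z)/\sqrt\alpha$ at $\chi_{\zeta_*}$. Since $(\zeta_*\chi_{\zeta_*}-z)(g_k-\chi_{\zeta_*})\ge0$ pointwise, $\chi_{\zeta_*}$ minimizes $h$ as well as $1-Q$. This completes the proof of Eq.~(\ref{bound}).

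We now attach a profile to a population of Lipschitz rules. For $r,\zeta>0$ let $g_k(z)$ solve
\begin{equation}
g_k=\phi_k\big(r(z-\zeta g_k)\big). \label{response}
\end{equation}
The parametrization $g_k=\phi_k(rx)$, $z=x+\zeta\phi_k(rx)$ shows that the solution is unique, odd and non-decreasing, with Lipschitz constant at most $1/\zeta$. It also shows that $\zeta|g_k|$ is non-decreasing in $\zeta$, and that $g_k$ extends continuously to $r=\infty$, where it is $z/\zeta$ truncated at $\pm\rho_k$. Hence $\zeta^2(1+Q)=\alpha$ determines $\zeta$ as a continuous function of $r\in(0,\infty]$. As $r\to0$ we have $h\to1$, while Eq.~(\ref{eff}) says precisely that $h<0$ at $r=\infty$. For an efficient population we choose a finite $r$ with $h=0$, and otherwise we take $r=\infty$. Either way we obtain a profile, and we set $v_0=v[g]$. Part (c) will show that the choice of root does not matter.

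The inequality in (a) is now Eq.~(\ref{bound}). Equality requires some $g_k=\chi_\zeta$, which is impossible at finite $r$ because $\phi_k(0)=0$. At $r=\infty$ the conditions $g_k=0$ and $g_k=\chi_\zeta$ mean $\rho_k=0$ and $\rho_k=1$. Conversely, such a population with $q=q_*$ has the optimal profile, by Eq.~(\ref{two}). Finally, profiles with one group form a compact set under locally uniform convergence, and $v[g]$ is continuous on it. None of them is optimal when $0<q_*<1$. This proves (a).

For (b), let $T_k$ be the temperatures and suppose that $r$ is finite. At most one group has $\ell^{-1/2}\le r/T_k<\ell^{1/2}$. Hotter groups have $|g_k|\le|z|/\sqrt\ell$. For a colder group and $z\ge0$, either $z-\zeta g_k<\ell^{-1/4}$ or $g_k\ge\tanh\ell^{1/4}$, so $g_k-\chi_\zeta$ tends to zero uniformly. Every subsequential limit of $(\zeta,Q,L)$ therefore comes from a profile (\ref{two}), with $h=0$. Along a subsequence with $r=\infty$ the same holds with $q=0$. In both cases $qh=0$, so the limit is the optimal profile. The argument allows $\alpha$ to vary along a convergent sequence, which gives local uniformity. For $\alpha<\alpha_c$ we have $q_*>0$, so $r$ is eventually finite. This proves (b).

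We next relate the profile to the strategies actually drawn. Write $\|b\|^2=|b|^2/N$ and $D(b)=|M(b)|\sqrt{2/(NP)}$. The matrices with columns $\xi_i$ and $\omega_i$ have operator norm $O(\sqrt N)$, and $|\xi_i|^2/P\to1/2$ uniformly in $i$. In particular
\begin{equation}
V(b)=\tfrac12\big(D(b)^2+1-\|b\|^2\big)+o(1). \label{VD}
\end{equation}
We use the following theorem of Oymak and Tropp \cite{ot}. Let $X$ be a $P\times n$ matrix of independent, symmetric, uniformly bounded entries of unit variance, with $n$ of order $P$. For a deterministic non-empty closed subset $\mathcal T$ of the unit ball,
\[
\min_{x\in\mathcal T}|Xx|\ge\Big(\E\min_{x\in\mathcal T}\big(\sqrt P\,|x|+\mathbf z\cdot x\big)\Big)_+-o(\sqrt P),
\]
where $\mathbf z$ is a standard normal vector. For convex $\mathcal T$ the two sides agree up to $o(\sqrt P)$.

Given $\Xi$, each $\Omega_\mu$ is a sum of $N-\sum_i\xi_{i\mu}^2$ independent signs. Replacing this number of terms by an independent binomial variable with the same law changes $\Omega$ by a vector of mean square length $O(N^{3/2})$. Up to an error $o(1)$ in $D$, we may therefore take $\Omega$ to be the sum of the columns of an independent copy $\Xi'$ of $\Xi$. Choosing $X=\sqrt2\,(\Xi,\Xi')$ and $x=(b,1,\dots,1)/\sqrt{2N}$ gives
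\begin{equation}
\min_{\mathcal S}D\ge\big(\E\min_{\mathcal S}h_N\big)_+-o(1),\qquad
h_N(b)=\sqrt{1+\|b\|^2}-\frac{\mathbf z\cdot b}{N\sqrt\alpha}, \label{gordon}
\end{equation}
for deterministic closed $\mathcal S\subset[-1,1]^N$, with equality up to $o(1)$ when $\mathcal S$ is convex.

We apply this to sets which exclude the expected solution, as in Ref.~\cite{toh}. Let $B=\prod_i[-\rho_i,\rho_i]$ and let $f_i^*\ge0$ be the convex conjugate of $f_i$. Put $R(b)=\sum_if_i^*(b_i)/(Nr\sqrt\alpha)$, with $R=0$ if $r=\infty$, and put $b_i^\circ=g_i(z_i)$. Since $f_i^*(b_i^\circ)\le r|z_i|$, the law of large numbers gives $R(b^\circ)\to R_0<\infty$, as well as $\|b^\circ\|^2\to Q$ and $h_N(b^\circ)\to h$.

In the inner product belonging to $\|\cdot\|$, the gradient of $h_N$ at $b^\circ$ is $(\zeta b^\circ-\mathbf z)/\sqrt\alpha+o(1)$. By Eq.~(\ref{response}), or by the truncation if $r=\infty$, the vector $(\mathbf z-\zeta b^\circ)/\sqrt\alpha$ is a subgradient at $b^\circ$ of $R$ restricted to $B$. The Hessian of $h_N$ is at least $2^{-3/2}>1/3$ on $B$, and $2\|b-b^\circ\|\ge\big|\|b\|^2-\|b^\circ\|^2\big|$. Hence, uniformly on $B$,
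\[
h_N(b)+R(b)\ge h+R_0+\tfrac1{24}(\|b\|^2-Q)^2-o(1).
\]
Fix $\eta>0$ and let $B_\eta=\{b\in B:R(b)\le R_0+\eta\}$. This closed convex set contains $b^\circ$ with probability tending to one. Apply Eq.~(\ref{gordon}) to $B_\eta$, and to its subsets $\big|\|b\|^2-Q\big|\ge\delta$ for $\delta$ in a fine finite grid. The bound $|h_N|\le\sqrt2+\|\mathbf z\|/\sqrt\alpha$ justifies taking expectations, and we find
\begin{equation}
\min_{B_\eta}D\le h+o(1),\qquad
D(b)\ge h+\tfrac1{24}(\|b\|^2-Q)^2-2\eta\quad\text{for all }b\in B_\eta . \label{static}
\end{equation}
If $r=\infty$ then $B_\eta=B$, and this is all we need.

For an efficient population we also need an exact zero of $M$. The functions $g_k$ at $r=\infty$ have $h<0$, and this survives multiplying them by $1-2\delta$ for small $\delta>0$. By Eq.~(\ref{gordon}), some $b'\in(1-2\delta)B$ has $|M(b')|=o(N)$. Let $q_+$ be the concentration of agents with $\rho_i>0$. At $r=\infty$ the Cauchy--Schwarz inequality gives $q_+Q\ge L^2>\alpha(1+Q)$, so $q_+>2\alpha$.

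A matrix with $n\ge3P/2$ rows $\xi_i$ has smallest singular value at least $c\sqrt n$, except with probability $2\exp(-cn)$ \cite{rv}. By a union bound, this holds for the agents with $\rho_i>0$ after deleting any $\lfloor\delta'N\rfloor$ of them, if $\delta'$ is small. For a given $u$, delete those with the largest $|\xi_i\cdot u|$. Some remaining agent has $|\xi_i\cdot u|\ge c|u|$, hence so do all the deleted ones, and $\sum_i\rho_i|y_i|\ge cN|u|$. Since $f_i(y)\ge(1-\delta)\rho_i|y|-C$,
\begin{equation}
F(u)=u\cdot M(b')+\sum_i\big(f_i(y_i)-b_i'y_i\big)\ge cN|u|-CN . \label{coercive}
\end{equation}
Thus $F$ has a minimizer $u^*$ with $|u^*|\le C$, and the corresponding $b^*$ has $M(b^*)=0$. Convexity gives $\sum_if_i^*(b_i)\ge\sum_if_i^*(b_i^*)+u^*\cdot M(b)$. Choosing $b$ from the first part of Eq.~(\ref{static}), where now $h=0$, shows that $b^*\in B_{2\eta}$. As $\eta$ is arbitrary, the second part gives $\|b^*\|^2\to Q$. Monotonicity and the Lipschitz bound also give, for every $u$,
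\begin{equation}
(u-u^*)\cdot M=\sum_i(y_i-y_i^*)(b_i-b_i^*)\ge\frac NK\|b-b^*\|^2 . \label{mono}
\end{equation}

Now consider the game with random histories and linear payoff. For any $\delta>0$ and $b'\in(1-\delta)B$, the function $F(u)-u\cdot M(b')$ is bounded below. Its second derivative along each axis is at most $KN$. Its expected increment in one turn is therefore at most
\[
-\frac\epsilon P\,M\cdot(M-M(b'))+\tfrac12KN\epsilon^2\,\E(A^2|u).
\]
We average over time, use $2M\cdot(M-M(b'))\ge|M|^2-|M(b')|^2$, and let $\delta\to0$. The result is
\begin{equation}
\overline{D^2}\le\min_BD^2+2\gamma v . \label{descent}
\end{equation}
Since $v\le\overline{D^2}/2+1$ and $D(0)\to1$, we get $v\le4$. Also $\min_BD\to h$ for both kinds of population, so $\overline{D^2}=h^2+O(\gamma)+o(1)$.

If $r=\infty$, it follows that $\overline D\le h+\sqrt{8\gamma}+o(1)$. Equation (\ref{static}) then bounds the time average of $\big|\|b\|^2-Q\big|$ by $C\gamma^{1/4}+o(1)$. If the population is efficient, we use instead the expected increment of $|u-u^*|^2$, which is $-(2\epsilon/P)(u-u^*)\cdot M+\epsilon^2\E(A^2|u)$. With Eq.~(\ref{mono}) this gives $\overline{\|b-b^*\|^2}\le\gamma vP/(2N)$, and here $\alpha<1/2$. In both cases Eq.~(\ref{VD}) yields (c).

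Real histories and virtual points require more care. The scores respond to the median of $A$ rather than its mean, and some histories might be visited rarely. Given $b$ and $\mu$, let $\psi_\mu$ be the mean of $\sgn A$ and let $S_\mu=\sum_i\xi_{i\mu}^2(1-b_i^2)$ be the variance of $A$. The group with $\rho_k<1$ ensures that $cN\le S_\mu\le N$ for all $\mu$ and all $b\in B$.

For a sum of independent indicators, the one-term Edgeworth expansion of the distribution function, evaluated midway between lattice points, has error at most $C$ divided by the variance \cite{edge}. Since $A$ is odd, zero is such a midpoint. Writing $\Phi$ for the normal distribution function, we obtain
\begin{equation}
\psi_\mu=2\Phi\big(M_\mu/\sqrt{S_\mu}\big)-1+O(\delta_\mu),\qquad
\delta_\mu=\frac1N+\frac1{N^{3/2}}\Big|\sum_i\xi_{i\mu}b_i(1-b_i^2)\Big| , \label{edgeworth}
\end{equation}
where the sum is proportional to the third cumulant. The operator norm bound gives $\sum_\mu\delta_\mu^2\le C/N$. Put $x_\mu=M_\mu/\sqrt N$ and $J_\mu=\min(x_\mu^2,|x_\mu|)$. Then Eq.~(\ref{edgeworth}) implies $x_\mu\psi_\mu\ge cJ_\mu-C\delta_\mu^2$ for large $N$.

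At fixed $N$, take any limit of the time-averaged law of $(b,\mu)$ as $\epsilon\to0$, and write $\E_0$ for its expectation. Each $b_i$ changes by at most $K\epsilon$ per turn. This law is therefore invariant for the chain which holds $b$ fixed and sends $\mu$ to its two successors with probabilities $(1\pm\psi_\mu)/2$. The expected increment of $F$ is at most $-\epsilon M_\mu\psi_\mu+KN\epsilon^2/2$, and $F$ is bounded below. Hence $\E_0x_\mu\psi_\mu\le0$, so that $\E_0J_\mu\le C\,\E_0\delta_\mu^2$.

Call a history {\em bad} for $b$ if $|x_\mu|>1/m$. The current history is bad with probability $\pi\le m^2\E_0J_\mu$. At other histories $|\psi_\mu|\le C/m$. Thus a path of $j\le m$ steps which meets no bad history before its endpoint has probability between $c2^{-j}$ and $C2^{-j}$. Exactly one path of $m$ steps leads from any history to any given one. Running the invariant chain for $m$ steps therefore gives
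\[
\E_0\delta_\mu^2\le\frac{C}{PN}+\frac{Cm\pi}{N}\le\frac C{N^2}+\frac{Cm^3}N\,\E_0J_\mu .
\]
Since $m=O(\log N)$, we conclude that $\E_0J_\mu\le C/N^2$ and $\pi\le Cm^2/N^2$.

If $b$ has any bad history, the chain reaches one within $m$ steps with probability at least $c/P$. Such $b$ consequently have total probability at most $CP(m+1)\pi=O(m^3/N)$. For the remaining $b$, every history has probability at least $c/P$ after $m$ steps, so they contribute at most $CNP\,\E_0J_\mu=O(1)$ to $\E_0|M|^2$. Hence $|M|<N^{1/4}$ with probability $1-o(1)$.

For any $u$ with $|M|<N^{1/4}$, the inequality $F(u)\le u\cdot M$ and Eq.~(\ref{coercive}) give $|u|\le C$. Equation (\ref{mono}) then gives $\|b-b^*\|^2\le CN^{-3/4}$, and this implication passes to limits of the vectors $b(u)$. On the same event all $|\psi_\mu|\le CN^{-1/4}$, so the history after $m$ steps is uniform up to a factor $1+o(1)$. Thus $\E_0S_\mu/N=(1-Q)/2+o(1)$. Finally $\E_0x_\mu^2\le\sqrt N\,\E_0J_\mu\to0$. The limit of $v$ is the sum of these two expectations, which proves (d).

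We turn to the state (\ref{gibbs}), where the learning rate is arbitrary and crowds may be large. We first show that fluctuations of the scores can only add to the volatility. By Pr\'ekopa's theorem, marginals of log-concave functions are log-concave \cite{prekopa}. For $\xi_i\ne0$ write $u=y\xi_i/|\xi_i|^2+u_\perp$, with $u_\perp$ orthogonal to $\xi_i$. The function
\[
y\mapsto-\log\int\exp\{-\beta[F(u)-f_i(y)+\lambda N|u_\perp|^2/2]\}\,du_\perp
\]
is then convex. Its derivative is a positive multiple of the mean of $\xi_i\cdot(M-\xi_ib_i)$ given $y_i=y$. This conditional mean and $b_i$ are both non-decreasing in $y_i$, so $\Cov(b_i,\xi_i\cdot M)\ge|\xi_i|^2\Var b_i$. The left-hand sides sum to $\langle|M-\langle M\rangle|^2\rangle$, and Eq.~(\ref{V}) gives
\begin{equation}
\langle V(b)\rangle\ge V(\langle b\rangle). \label{crowd}
\end{equation}

We evaluate the right-hand side by the cavity method for log-concave measures \cite{cavity}. Integration by parts gives $\beta\langle X\cdot(M+\lambda Nu)\rangle=\langle\operatorname{div}X\rangle$ for Lipschitz vector fields $X$. Now put $r^2=|\langle u\rangle|^2/2$ and $\tau^2=\langle|u-\langle u\rangle|^2\rangle/2$. Taking $X$ constant, and then $X=u-\langle u\rangle$, gives
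\begin{equation}
\langle M\rangle=-\lambda N\langle u\rangle,\qquad
\frac\beta N\sum_i\Cov(y_i,b_i)+2\beta\lambda\tau^2=\frac PN . \label{parts}
\end{equation}
The sum is at most $CN\tau$ by the operator norm bound, so $\tau\ge c$.

The marginal density of $u_\mu$ has the form $\exp\{-\beta[H(u_\mu)+\lambda Nu_\mu^2/2]\}$ with $H$ convex. One subgradient of $H$ at zero is the mean of $M_\mu$ on the hyperplane $u_\mu=0$. On that hyperplane neither the measure nor $b$ involves the strategy entries at $\mu$. Given the other entries, this subgradient is therefore a sum of $N$ independent bounded centred terms. The mode of the marginal thus has fourth moment $O(N^{-2})$, and strong log-concavity gives $\E\langle u_\mu^4\rangle\le C/N^2$. Hence $r$ and $\tau$ are tight, and $\sum_\mu u_\mu^4\to0$. Strong log-concavity also gives Gaussian concentration of Lipschitz functions on the scale $N^{-1/2}$. Independent samples $u^1,u^2,\dots$ therefore satisfy
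\begin{equation}
u^j\cdot u^{j'}/2=r^2+\tau^2\delta_{jj'}+o(1). \label{overlap}
\end{equation}

The estimates of the last paragraph also hold after deleting from $F$ the terms $\omega_i\cdot u+f_i(\xi_i\cdot u)$ of two agents. Restoring them multiplies the measure by a weight whose positive and negative moments, averaged over their strategies, are bounded when $r$ and $\tau$ are. This follows from $|f_i(y)|\le|y|$ and the concentration of $|u|$. By the Cauchy--Schwarz inequality the reweighting preserves Eq.~(\ref{overlap}), so $r$ and $\tau$ change by $o(1)$. Pass to a subsequence on which they converge in law.

The deleted strategies are independent of samples from the reduced system. Also $\xi_{i\mu}$ and $\omega_{i\mu}$ are uncorrelated, with variance $1/2$. By Lyapunov's central limit theorem, for any fixed number of samples,
\[
(\xi_i\cdot u^j,\ \omega_i\cdot u^j)_j\ \longrightarrow\ (rz+\tau Z_j,\ rz'+\tau Z_j')_j .
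\]
Here $z,z',Z_j,Z_j'$ are independent standard normal variables, with independent copies for the two agents. An average over the reduced measure is approximated in mean square by an average over many samples. It therefore converges to an average over $Z,Z'$ at fixed $z,z'$. Jumps of $\phi_k$ do not matter because $\tau>0$.

On restoring the weight, $\langle\omega_i\cdot u\rangle$ becomes $rz'-\beta\tau^2$, and $y_i$ acquires a density proportional to
\[
\exp\{-(y-rz)^2/(2\tau^2)-\beta f_k(y)\}.
\]
Let $g_k(z)$ be the mean of $\phi_k(y)$ under this density. It is odd and bounded by one. Integration by parts and differentiation in $z$ give
\begin{equation}
\langle y\rangle=rz-\beta\tau^2g_k,\qquad
g_k'=\frac r{\tau^2}\Cov(y,\phi_k)\ge0,\qquad
r-\beta\tau^2g_k'=\frac r{\tau^2}\Var y\ge0 . \label{single}
\end{equation}
The independence of the two agents gives a law of large numbers for averages over $i$, conditionally on $r,\tau$. Unbounded terms are controlled by $\sum_i\langle y_i^2+(\omega_i\cdot u)^2\rangle\le CN(r^2+\tau^2)$.

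Taking the scalar product of the first identity in Eq.~(\ref{parts}) with $\langle u\rangle/N$ now gives $\beta\tau^2(1+Q)=r(L+2\lambda r)$. In particular $r>0$. With $\zeta=\beta\tau^2/r$ and $\E g_k'=\E zg_k$, the two identities become
\begin{equation}
\zeta(1+Q)=L+2\lambda r,\qquad \zeta(L+2\lambda r)=\alpha .
\end{equation}
Thus $\zeta^2(1+Q)=\alpha$ and $h=2\lambda r/\sqrt\alpha\ge0$, while Eq.~(\ref{single}) gives $0\le g_k'\le1/\zeta$. We have again obtained a profile. Moreover $|\langle M\rangle|^2/(NP)\to2\lambda^2r^2/\alpha=h^2/2$, so $V(\langle b\rangle)\to v[g]$. Every subsequence has a further subsequence of this kind, so Eqs.~(\ref{bound}) and (\ref{crowd}) prove the inequality in (e).

For the last assertion, return to the profile (\ref{response}) of a Lipschitz population. Integrate by parts with $X=M-M(b')$, where $b'\in(1-\delta)B$. We have $\operatorname{div}X\le KNP$ and $u\cdot X=\sum_iy_i(b_i-b_i')\ge-C_\delta N$. This replaces Eq.~(\ref{descent}) by
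\[
\langle D^2\rangle\le\min_BD^2+C\delta+2K/\beta+C_\delta\lambda .
\]
For an efficient population, the choice $X=u-u^*$ and Eq.~(\ref{mono}) also give $\langle\|b-b^*\|^2\rangle\le K[P/(\beta N)+\lambda|u^*|^2/4]$. Equations (\ref{VD}) and (\ref{static}) now apply as in (c), and the theorem is proved.

Equation (\ref{low}) gives the optimal composition throughout the crowded regime. At the ratio $\alpha=4/101$ used in Ref.~\cite{source}, it yields $q_*\approx0.72$ and $v_*\approx0.37$. At $\alpha=0.133$ the values are $0.44$ and $0.26$, and at $\alpha_c$ they reach $0$ and $0.11$. Part (b) has a simple interpretation. Score gaps grow while the attendance is predictable, and as they grow they turn one temperature group after another from coin-tossers into best-strategy players. The growth stops when predictability disappears, which is exactly when the concentration of coin-tossers has fallen to $q_*$.

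The theorem has definite limits. It assumes two strategies and equal initial scores; biased initial scores can give lower volatility \cite{mc}. For the discrete-time game we have proved the sharp bound only for slow learning. Fast learning and the discontinuous rule of Ref.~\cite{source} are covered by (e), which takes the continuous-time description as its model. With real histories we make no claim outside the efficient phase, where real and random histories are known to give different volatilities \cite{memory}.

In summary, we have found the exact limit to volatility reduction by monotone probabilistic strategy choice in these three settings. Above $\alpha_c$, with random histories, the basic MG value cannot be improved. Below $\alpha_c$, concentration and temperature are not interchangeable: all persistent noise should be given to a critical concentration of agents, and no common rule does as well. A population with sufficiently diverse temperatures approaches this optimum without knowing $\alpha$.

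\end{document}
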